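# ACTIVE SET IDENTIFICATION BY SOR ON DEGENERATE PROBLEMS: CONSISTENT ORDERINGS, THE THRESHOLD ω = 1, AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least 2-norm solution of a linear program can be recovered from the set of positive multipliers that projected SOR produces on a quadratic perturbation. The classical guarantees that this working set becomes constant assume strict complementarity. We study convex quadratic programs with sign constraints without that assumption, for a fixed relaxation factor ω.

If the matrix is consistently ordered in the sense of Young and 0 < ω ≤ 1, the number of changes of the working set is bounded in terms of the matrix and ω alone. On any sparsity graph that has an edge and has no component which is a cycle, these two conditions are also necessary for the working set to become constant for all data. Moreover, for every rational ω ∈ (0,2) there is a fixed positive definite matrix, consistently ordered if ω > 1, for which it is undecidable, given the linear term, whether the working set of the run started at zero becomes constant.

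The undecidability carries over to Mangasarian's SOR algorithm for linear programs. On the other hand, every perturbed linear program has a sparse reformulation to which the bound applies.

**AMS (MOS) Subject Classifications:** 90C05, 90C20, 65F10, 03D35

**Key Words:** Linear programming, Quadratic programming, SOR, Degeneracy, Consistent ordering, Undecidability

## SIGNIFICANCE AND EXPLANATION

Relaxation methods for large sparse linear programs can be finished exactly by solving a linear system built from the constraints that the iteration selects. On degenerate problems this selection may change forever. This paper shows which orderings of the constraints and which relaxation factors prevent that, and shows that in general no test can predict it.

## 1. INTRODUCTION

By [1] and [2], the least 2-norm solution of a linear program solves a quadratic perturbation whose dual can be handled by a sparsity-preserving SOR method. Lucidi [3] proposed to make this method finite by solving the linear equations indexed by the positive multipliers. His argument rests on a result of [4]: for small perturbations, under linear independence and strict complementarity, this index set is eventually constant. The same property underlies Cryer's transfer [5] of Young's theory [6] from linear equations to quadratic programs.

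Less is known without strict complementarity. The SOR iterates still converge [7], [8]. For several other first-order methods, the active set is eventually enclosed between two sets determined by the limit [9], [10], which leaves the behavior of the degenerate indices open. Their stabilization has recently been studied for the primal-dual hybrid gradient method on linear programs [11]. We know of no corresponding theory for SOR.

We show that the answer for SOR is governed by the ordering of the variables and by the value ω = 1. Section 2 sets up the problem. In Section 3 we prove, for consistently ordered matrices, an asymptotic expansion of the iterates in which Young's eigenvalue relation holds without nondegeneracy. In Section 4 we bound the number of changes of the working set for such matrices when ω ≤ 1, uniformly in the linear term and the starting point. Section 5 shows that both conditions are necessary on every graph with an edge and no cycle component. Section 6 proves that the general question is undecidable for each rational ω. Section 7 returns to linear programs.

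Several ideas come from earlier work. Combining descent with an error bound follows Luo and Tseng [8]. Controlling the direction of an orbit by a bounded monotone function is the strategy used for Thom's gradient conjecture [12]. The induction on the number of switching constraints resembles collision counts for billiards [13]. Piecewise linear networks are known to simulate machines [14], as are symmetric networks driven by an external clock [15]. In Section 6 the network is symmetric and has no external clock. The noncomputability results for block Gauss–Seidel methods in [16] concern general computable objectives, whereas our data are rational and our objectives strongly convex.

As to notation, $E$ is the identity matrix, $\mathbf 1$ the vector of ones, $\|\cdot\|$ the 2-norm, $z_+$ the positive part of $z$, and $\hat z=z/\|z\|$. For an index set $I$, $z_I$ is a subvector, $A_I$ a set of rows, $M_{II}$ a principal submatrix, and $\mathbb R^I$ the space of vectors vanishing outside $I$. The pseudoinverse of $A$ is $A^+$. Arithmetic is exact.

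## 2. PROBLEM FORMULATION

Let $A$ be an $m\times n$ matrix with nonzero rows. The linear program and its perturbation, for $\varepsilon>0$, are

$$\max\{c^\top x: Ax\le b,\ x\ge0\},\tag{1}$$

$$\min\{\tfrac\varepsilon2\|x\|^2-c^\top x: Ax\le b,\ x\ge0\}.\tag{2}$$

If (1) is solvable, its least 2-norm solution $\bar x$ solves (2) for all small $\varepsilon$ (see [1] and [3, Theorem 1]). The dual of (2) is

$$\min\{\tfrac12\|A^\top u-v-c\|^2+\varepsilon b^\top u:(u,v)\ge0\}.\tag{3}$$

This is an instance of

$$\min\{\tfrac12z^\top Mz+q^\top z: z\in K=K_1\times\dots\times K_\nu\},\tag{4}$$

where $M$ is symmetric positive semidefinite with positive diagonal, and each $K_i$ is $\mathbb R_+$, $\mathbb R$ or $\{0\}$. Let $\pi_i$ be the projection onto $K_i$, and let $\pi$ act coordinatewise. For $0<\omega<2$, an SOR *sweep* performs, for $i=1,\dots,\nu$ in turn,

$$z_i\leftarrow\pi_i\big(z_i-\omega(Mz+q)_i/M_{ii}\big).\tag{5}$$

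Applied to (3), this is the LPSOR Algorithm of [2], [3]. An update is *clipped* if $\pi_i$ changes its argument. Let $z^k$ be the point after $k$ sweeps from $z^0\in K$. The objective never increases, and if (4) is solvable then $z^k$ converges to a solution [7], [8].

The *working set* is
$$W^k=\{i:K_i=\mathbb R_+,\ z_i^k>0\}.$$
A run *settles* if $W^k$ is eventually constant.

The graph of $M$ joins $i\ne j$ when $M_{ij}\ne0$. A graph on $\{1,\dots,\nu\}$ is *consistently ordered* [6] if there are integers $\gamma(i)$ such that $\gamma(j)=\gamma(i)+1$ for every edge with $i<j$. Equivalently, every cycle, traversed once, has as many ascending as descending edges. Examples are forests, rectangular grids in their natural order, and bipartite graphs with one side numbered first.

A diagonal scaling does not affect working sets, so we assume $M_{ii}=1$. We put
$$\beta=1-\omega,\qquad J=E-M,\qquad r=-\omega q,$$
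and let $L$ be the strictly lower triangular part of the Jacobi matrix $J$.

**REMARK 1.** Let $M$ be consistently ordered, with $0\le\gamma(i)<\nu$. Call $i$ red if $\gamma(i)$ is even and black otherwise. Substitution in (5) shows that the delayed sequences $z_i^{k-\lfloor\gamma(i)/2\rfloor}$, $k\ge\nu$, form an SOR run in which all red indices come first. Such delays do not affect the conclusions of Sections 3 and 4. There we write $z=(x,y)$ for the two colors and assume that a sweep is

$$x'=\pi(\beta x+\omega By+r_1),\qquad y'=\pi(\beta y+\omega B^\top x'+r_2),\qquad J=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.\tag{6}$$

Semidefiniteness of $M$ gives $\|B\|\le1$. We denote by $T$ the sweep (6) with $r=0$. It is Lipschitz, piecewise linear and positively homogeneous.

## 3. PROPERTIES OF SOR FOR CONSISTENT ORDERINGS

We use one quadratic form for each possible rate of convergence. For $\lambda>0$ let

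$$\psi_\lambda(z)=z^\top Q_\lambda z=(\lambda-\beta)\big(\|x\|^2+\lambda^{-1}\|y\|^2\big)-2\omega x^\top By .$$

With $D_\lambda=\mathrm{diag}(\lambda^{1/4}E,\lambda^{-1/4}E)$ we have

$$Q_\lambda=\omega D_\lambda\big(\mu(\lambda)E-J\big)D_\lambda,\qquad \mu(\lambda)=\frac{\lambda-\beta}{\omega\sqrt\lambda}.\tag{7}$$

Let $\Sigma$ be the finite set of all eigenvalues of principal submatrices of $J$. The letter $C$ denotes positive constants that depend only on $M$ and $\omega$, unless stated otherwise.

**PROPOSITION 1.** Let $z\in K$, let $z'$ be given by (6), and let $\lambda>0$.

a) If $r=0$, then
$$\psi_\lambda(z')\le\lambda^2\psi_\lambda(z)-(\lambda+\beta)\big(\|x'-\lambda x\|^2+\lambda^{-1}\|y'-\lambda y\|^2\big).$$

b) If the update of $i$ is not clipped, in particular if $z'_i\neq0$, then
$$|(Q_\lambda z')_i|\le C\big(\|z'-\lambda z\|+\|r\|\big),$$
where $C$ is uniform for $\lambda$ in a compact subset of $(0,\infty)$.

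**PROOF.** a) The vector $g=x'-\beta x-\omega By$ satisfies $g^\top x'=0$ and $g^\top x\ge0$. Put
$$\tilde\psi=(\lambda-\beta)\big(\|y\|^2+\lambda^{-1}\|x'\|^2\big)-2\omega x'^\top By.$$
Substituting $\omega By=x'-\beta x-g$ gives
$$\tilde\psi-\lambda\psi_\lambda(z)=-(1+\beta/\lambda)\|x'-\lambda x\|^2-2\lambda g^\top x .$$
The same computation with the colors exchanged gives
$$\psi_\lambda(z')-\lambda\tilde\psi\le-(1+\beta/\lambda)\|y'-\lambda y\|^2.$$
Add $\lambda$ times the first relation to the second.

b) For red $i$, $(Q_\lambda z')_i$ is the corresponding entry of $\beta(\lambda x-x')+\omega B(\lambda y-y')+\lambda r_1$. For black $i$ it is that of $\beta(\lambda y-y')/\lambda+r_2$. ∎

When $\omega\le1$, the factor $\lambda+\beta$ is positive at every rate $\lambda$. This is the source of the threshold $\omega=1$.

**PROPOSITION 2.** Let $\omega\le1$ and $\Omega=T(K)\setminus\{0\}$.

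a) For $z\in\Omega$, the function $\lambda\mapsto\psi_\lambda(z)$ is strictly increasing and has a zero $R(z)>0$. The unit vectors of $\Omega$ form a compact set, on which $R$ is Lipschitz. Moreover $\|Tz\|\ge\|z\|/C$ on $\Omega$.

b) There is a bounded function $V$ on $\Omega$, with $V(z)=V(\hat z)$ and Hölder continuous of exponent $1/2$ on unit vectors, such that
$$\delta(z):=\frac{\|Tz-R(z)z\|}{\|z\|}\le C\big(V(Tz)-V(z)\big).$$

**PROOF.** a) The set $T(K)$ is a finite union of polyhedral cones, so it is closed. We have $\partial_\lambda\psi_\lambda(z)=\|x\|^2+\beta\|y\|^2/\lambda^2$. If $\beta>0$ this is positive, and a zero exists by (7), because $\mu$ maps $(0,\infty)$ onto $\mathbb R$.

If $\beta=0$, write $z=T(x_0,y_0)$ with $(x_0,y_0)\in K$. Then $y=\pi(B^\top x)$ and $\|x\|^2=x^\top By_0\le y^\top y_0$, so both $x$ and $y$ are nonzero. Also $x^\top By=\|y\|^2$, whence $\psi_\lambda(z)=\lambda\|x\|^2-\|y\|^2$.

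In both cases the implicit function theorem and compactness show that $R$ is Lipschitz on unit vectors, with values in a compact subset of $(0,\infty)$. Proposition 1a) with $\lambda=R(z)$ excludes $Tz=0$, and compactness gives the last assertion.

b) Let $\|z\|=1$, $\lambda=R(z)$ and $\lambda'=R(Tz)$. Proposition 1a) gives $\psi_\lambda(Tz)\le-\delta(z)^2/C$, hence $\lambda'-\lambda\ge\delta(z)^2/C$. Put $w=\mu(\lambda)$ and $w'=\mu(\lambda')$. Since $\mu$ has positive derivative, $w'-w$ and $\lambda'-\lambda$ are within constant factors of each other.

Let $I$ be the support of $Tz$. By (7), the vector $(D_{\lambda'}Tz)_I$ has Rayleigh quotient $w'$ for $J_{II}$. By Proposition 1b), its residual $\varrho$, after normalization to unit length, satisfies
$$\varrho\le C\|Tz-\lambda'z\|\le C\sqrt{w'-w}.$$
If $w'$ lies between consecutive distinct eigenvalues $\mu_1<\mu_2$ of $J_{II}$, then $(J_{II}-\mu_1E)(J_{II}-\mu_2E)$ is positive semidefinite. This gives Temple's inequality $(w'-\mu_1)(\mu_2-w')\le\varrho^2$. Therefore
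$$\mathrm{dist}(s,\Sigma)\le C(w'-w)\quad\text{for all }s\in[w,w'].$$
The function $\Phi(t)=\int_0^t\mathrm{dist}(s,\Sigma)^{-1/2}ds$ is Hölder continuous of exponent $1/2$, and
$$\Phi(w')-\Phi(w)\ge\sqrt{w'-w}/C\ge\delta(z)/C.$$
Take $V=\Phi\circ\mu\circ R$. ∎

**THEOREM 1.** Let $M$ be consistently ordered, let $0<\omega<2$, and let (4) be solvable. Every SOR run has an expansion
$$z^k=\bar z+\sum_{j=1}^s\lambda_j^ke_j+o^k,\qquad 1>\lambda_1>\dots>\lambda_s>(\omega-1)_+,\quad s\ge0,$$
with fixed vectors $e_j$ and the following properties.

a) Each $\lambda_j$ satisfies Young's relation $(\lambda_j+\omega-1)^2=\lambda_j\omega^2\mu_j^2$ for some $\mu_j\in\Sigma$.

b) If $\omega>1$, then $\limsup\|o^k\|^{1/k}\le\omega-1$. If $\omega\le1$, then $o^k=0$ for all large $k$.

**PROOF.** For any point $a$ and all small $h$, the sweep (6) maps $a+h$ to the image of $a$ plus $T'h$, where $T'$ is the homogeneous sweep for a new cone. To obtain this cone, replace $K_i=\mathbb R_+$ by $\mathbb R$ if the argument of $\pi_i$ in the sweep from $a$ is positive, and by $\{0\}$ if it is negative. Taking $a=\bar z=\lim z^k$, we see that $h^k=z^k-\bar z$ is eventually a run of a homogeneous sweep. We call this sweep $T$ again, and consider only large $k$.

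Let $\lambda=\limsup\|h^k\|^{1/k}\le1$. For $\lambda'>\max\{\lambda,-\beta\}$, the sequence $\lambda'^{-2k}\psi_{\lambda'}(h^k)$ is nonincreasing by Proposition 1a) and tends to zero. Thus
$$\psi_{\lambda'}(h^k)\ge0.\tag{8}$$
If $\omega\le1$ and $\lambda=0$, then (8) holds for all $\lambda'>0$, and Proposition 2a) forces $h^k=0$. If $\omega>1$ and $\lambda\le\omega-1$, we are also done.

Otherwise put $w^k=\lambda^{-k}h^k$ and $a_k=\psi_\lambda(w^k)$. Letting $\lambda'\downarrow\lambda$ in (8) gives $a_k\ge0$. Let $I$ be the support of $w^{k+1}$. With constants that now depend on $\lambda$, Proposition 1 gives
$$a_{k+1}\le\|((Q_\lambda)_{II})^+\|\,\|(Q_\lambda w^{k+1})_I\|^2\le C\|w^{k+1}-w^k\|^2\le C'(a_k-a_{k+1}).$$
So $a_k$ decays geometrically and $w^k$ converges geometrically to a vector $e$. The definition of $\lambda$ forces $e\ne0$, and then $\lambda<1$ because $h^k\to0$. By continuity $Te=\lambda e$. Proposition 1b) and (7) now give $\mu(\lambda)\in\Sigma$.

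By the first paragraph with $a=e$, and by homogeneity, $h^k-\lambda^ke$ is again eventually a homogeneous run. Its rate is strictly smaller than $\lambda$, and we repeat the argument. The process ends because only finitely many $\lambda$ satisfy $\mu(\lambda)\in\Sigma$. ∎

For $\omega\le1$ each coordinate is eventually a finite sum of real exponentials, so the run settles. The next section makes this uniform.

## 4. A BOUND ON THE NUMBER OF WORKING SETS

**THEOREM 2.** Let $M$ be consistently ordered and $0<\omega\le1$. There is a number $N(M,\omega)$ such that, for all $K$, $q$ and $z^0\in K$, we have $W^{k+1}\ne W^k$ for at most $N(M,\omega)$ values of $k$. Problem (4) need not be solvable.

**PROOF.** Fix a nonempty set $H$ of sign-constrained indices and a finite time interval during which no index outside $H$ enters or leaves the working set. Call a subinterval $[a,b]$ a *round* if every index of $H$ both enters and leaves during it. We shall show that there are fewer than $N_0=N_0(M,\omega)$ rounds with disjoint interiors.

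This suffices. Let $f(h)$ be the supremum of the number of changes in an interval in which at most $h$ indices change status. Cut such an interval whenever all these indices have changed since the previous cut. Two consecutive complete pieces form a round, and each piece without its last step involves at most $h-1$ indices. Hence $f(h)\le2N_0(f(h-1)+1)$, while $f(0)=0$.

We discard the first and last rounds, so that the neighboring times used below lie in the interval.

*Step 1: normalization.* Delete the variables outside $H$ that are held at zero by their constraints. The remaining variables outside $H$, indexed by $F$, are never clipped, and we treat them as free. Thus $K=\mathbb R^F\times\mathbb R_+^H$, and $M$ now denotes one of finitely many principal submatrices.

Let $U$ be the largest $J$-invariant subspace of $\mathbb R^F$. The reflection $(x,y)\mapsto(x,-y)$ anticommutes with $J$, so it preserves $U$. The orthogonal projection onto $U^\perp$ therefore commutes with $J$ and with the splitting into colors. Since $U\subseteq\mathbb R^F$, it also commutes with $\pi$ and preserves $z_H$. Applying it, we may assume $z^k,r\in U^\perp$.

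Put $S=\mathbb R^F\cap U^\perp$. By maximality of $U$,
$$S\text{ contains no eigenvector of }J.\tag{9}$$
Subtracting a vector $s\in S$ from all iterates replaces $r$ by $r-\omega Ms$. So we may also assume $r\perp MS$.

Let $d^k=z^{k+1}-z^k$. If the update of $i$ in this step is not clipped, then
$$\big((E-\omega L)d^k\big)_i=(r-\omega Mz^k)_i.\tag{10}$$
Consider a round $[a,b]$ and put $\ell=\sum_{a\le k<b}\|d^k\|$. Every index has an unclipped update in the round, so $\|r-\omega Mz^a\|\le C\ell$. Every variable in $H$ vanishes at some time in the round, so $\mathrm{dist}(z^a,S)\le C\ell$. Since $r\perp MS$,
$$\|r\|\le C\ell.\tag{11}$$

*Step 2: speed and drift.* Write $d^k=(\xi^k,\eta^k)$ and $\sigma_k^2=\beta\|\xi^{k-1}\|^2+\|\eta^{k-1}\|^2$. Abbreviate $(\xi,\eta)=d^{k-1}$ and $s=\beta\xi+\omega B\eta$. By (6), $\xi^k=Ds$ for a diagonal matrix $D$ with entries in $[0,1]$. Hence $\|\xi^k\|^2+\|s-\xi^k\|^2\le\|s\|^2$. Since $\beta+\omega=1$,
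$$\sigma_k^2-\big(\|\xi^k\|^2+\beta\|\eta\|^2\big)\ge\omega\big(\|\eta\|^2-\|B\eta\|^2\big)+\beta\omega\|\xi-B\eta\|^2+\|s-\xi^k\|^2 .$$
Up to a constant, the right side dominates $\|\xi^k-B\eta\|^2$ and $\|\eta-B^\top B\eta\|^2$. It therefore dominates $\|M(\xi^k,\eta^{k-1})\|^2$. The black half of the sweep gives in the same way
$$\big(\|\xi^k\|^2+\beta\|\eta\|^2\big)-\sigma_{k+1}^2\ge\|Md^k\|^2/C .$$
So $\sigma_k$ is nonincreasing, and $\sigma_{k+1}\le\|d^k\|\le\sqrt2\,\sigma_k$.

Put $\Delta_k=(\sigma_k^2-\sigma_{k+2}^2)^{1/2}$. The vectors $d^k$, $(\xi^{k+1},\eta^k)$ and $d^{k+1}$ have images under $M$ of norm at most $C\Delta_k$. Consecutive ones differ in one color only, and $\|Mv\|\ge\|v\|$ when $v$ is supported on one color. Thus
$$\|Md^k\|+\|d^{k+1}-d^k\|\le C\Delta_k.\tag{12}$$

For an index set $I$, let $P_I$ be the orthogonal projection onto $\ker M\cap\mathbb R^I$. Since $v^\top(E-\omega L)v\ge\|v\|^2/2$, this subspace contains a unique $v_I$ with $P_I(E-\omega L)v_I=P_Ir$.

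Now take $I=F\cup\{i\in H:z_i^{k+1}>0\}$. For $i\notin I$ we have $d_i^k\le0\le d_i^{k+1}$, so $|d_i^k|\le C\Delta_k$ by (12). Together with the bound on $Md^k$, this gives $\|d^k-P_Id^k\|\le C\Delta_k$. By (10), $P_I(E-\omega L)d^k=P_Ir$. Therefore
$$\|d^k-v_I\|\le C\Delta_k.\tag{13}$$

*Step 3: every round reduces the speed.* For a round $[a,b]$ put $\Delta=(\sigma_a^2-\sigma_{b+1}^2)^{1/2}$. By (13), each $d^k$ with $a\le k<b$ is within $C\Delta$ of one of at most $2^\nu$ points. By (12), consecutive ones are within $C\Delta$ of each other. Hence, with a larger constant, all are within $C\Delta$ of $d^a$.

For $i\in H$, $d_i^k$ takes both signs in the round. So $\|d_H^a\|+\|Md^a\|\le C\Delta$. As $d^a\in U^\perp$, (9) gives $\sigma_{b+1}\le\|d^a\|\le C\Delta$. Thus
$$\sigma_{b+1}\le\theta\sigma_a\quad\text{for a constant }\theta<1.\tag{14}$$

*Step 4: ranges of speed.* Let $\Gamma\ge4$ be a large constant. A *window* is an interval $[\alpha/\Gamma,\Gamma\alpha]$, where $\alpha$ is $\|r\|$ or one of the $\|v_I\|$. Since $\sigma_k$ is monotone, the endpoints of the windows divide time into at most $2^{\nu+1}+3$ periods. It suffices to bound the number of rounds within each period. If $\sigma_k$ stays in a window, (14) does this.

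Suppose $\sigma_k$ is in no window. Then either $\sigma_{k+1}\le\sigma_k/2$, or $\|d^k-v_I\|\ge\sigma_k/4$ for all $I$. By (13), in both cases
$$\sigma_{k+2}\le\theta'\sigma_k,\tag{15}$$
with $\theta'<1$ independent of $\Gamma$. A round in such a period has $\ell\le C\sigma_a$. For large $\Gamma$, (11) then excludes rounds with $\sigma_a<\|r\|/\Gamma$. It remains to treat a period in which (15) holds and $\sigma_k>\Gamma\|r\|$.

*Step 5: the nearly homogeneous period.* Discard the last round of this period. We have $\sigma_{k+1}\le\|d^k\|\le C(\|z^k\|+\|r\|)$, so $\|z^k\|\ge\sigma_{k+1}/C$ for large $\Gamma$. By (15), the numbers $\epsilon_k=\|r\|/\|z^k\|$ satisfy
$$\epsilon_k\le C/\Gamma,\qquad\sum_k\sqrt{\epsilon_k}\le C.$$

Let $p^k=Tz^{k-1}$. Then $\|p^k-z^k\|$ and $\|p^{k+1}-Tp^k\|$ are at most $C\|r\|$. For large $\Gamma$ it follows that $p^k\in\Omega\cap U^\perp$ and $\|p^k\|\ge\|z^k\|/2$. Proposition 2 gives
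$$\delta(p^k)\le C\big(V(p^{k+1})-V(p^k)\big)+C\sqrt{\epsilon_k}.$$
Since $V$ is bounded, the numbers $t_k=\delta(p^k)+\epsilon_k$ have sum at most $C$. Also $\|\hat p^{k+1}-\hat p^k\|\le Ct_k$.

If $z_i^k=0$, then $|\hat p_i^k|\le Ct_k$. With $\lambda=R(p^k)$, both $z^{k+1}-\lambda z^k$ and $z^{k+1}-\lambda p^k$ have norm at most $Ct_k\|p^k\|$. So if the update of $i$ in step $k$ is not clipped, Proposition 1b) gives $|(Q_\lambda\hat p^k)_i|\le Ct_k$. In a round $[a,b]$ the first event occurs for every $i\in H$ and the second for every $i$. Since $R$ is Lipschitz,
$$\|\hat p_H^a\|+\|Q_{R(p^a)}\hat p^a\|\le C\sum_{k=a}^bt_k .$$

The left side is a continuous function on the compact set of unit vectors of $\Omega\cap U^\perp$. If it vanished at $p$, then by (7) $D_{R(p)}p$ would be an eigenvector of $J$ in $S$, contrary to (9). So each round contributes at least $1/C$ to $\sum t_k$. Each time belongs to at most two rounds, and the number of rounds is bounded. ∎

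## 5. THE ORDERINGS ON WHICH SOR ALWAYS SETTLES

**THEOREM 3.** Let $\mathcal G$ be a graph on $\{1,\dots,\nu\}$ with at least one edge and with no connected component that is a cycle. Let $K=\mathbb R_+^\nu$ and $0<\omega<2$. The following are equivalent.

a) $\mathcal G$ is consistently ordered and $\omega\le1$.

b) For every $M$ as in (4) whose graph is contained in $\mathcal G$, the number of changes of the working set is bounded independently of $q$ and $z^0$.

c) For every positive definite $M$ whose graph is contained in $\mathcal G$, and all $q$ and $z^0$, the run settles.

**PROOF.** Theorem 2 gives a) ⇒ b), and b) ⇒ c) is clear. Suppose a) fails. It is enough to find a run that does not settle, with $M$ positive definite, $q=0$ and some variables free. Such a run is bounded. Adding a vector $a$ that is large on the free variables and zero elsewhere turns it into a run on the orthant with $q=-Ma$. Unused variables are left uncoupled and equal to zero.

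*Case $\omega>1$.* Take an edge $o<p$, let $z_o$ be free, and put $J_{op}=\eta>0$ with $\omega^2\eta^2<|\beta|$. Two sweeps give
$$(-1,0)\mapsto(|\beta|,\ \omega\eta|\beta|)\mapsto|\beta|(|\beta|-\omega^2\eta^2)\,(-1,0).$$
So $p$ enters and leaves forever.

*Case $\omega\le1$.* Take a shortest cycle whose numbers of ascending and descending edges differ, say by $d\ne0$. Let $\ell$ be its length. It has no chord, because a chord would split it into two shorter cycles whose differences add up to $d$. By hypothesis, some vertex $p$ off the cycle is then adjacent to a vertex $o$ on it.

Let the cycle variables be free. Give $J$ the value $1/4$ on the cycle edges, except for one edge with value $-1/4$, and put $J_{op}=\eta$ for a small $\eta>0$. Then $M$ is positive definite. Let $M_0$ and $L_0$ be the restrictions of $M$ and $L$ to the cycle, and let $\mathcal L$ be the linear SOR matrix of $M_0$. Its spectral radius is less than 1. For $\lambda=t^2\ne0$,
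$$\mathcal Lz=\lambda z\iff(tL_0+t^{-1}L_0^\top)z=\frac{t^2-\beta}{\omega t}\,z.\tag{16}$$
We need three facts.

i) *$\mathcal L$ has no eigenvalue in $(\beta,\infty)$.* For $0<t<1$ the matrix on the right of (16) is diagonally similar to $(sP+s^{-1}P^{-1})/4$. Here $P$ is a signed cyclic shift with $P^\ell=-E$, and $s=t^{\pm d/\ell}\ne1$. The eigenvalues are $(s\zeta+s^{-1}\zeta^{-1})/4$ with $\zeta^\ell=-1$. None is real and positive.

ii) *Some eigenvalue has $|\lambda|>\beta$.* By Hadamard's inequality, $\det(E-\mathcal L)=\omega^\ell\det M_0<\omega^\ell$. So some eigenvalue has $|1-\lambda|<\omega$.

iii) *Every eigenvector with $|\lambda|>\beta$ has $z_o\ne0$.* Otherwise (16) holds on the path obtained by deleting $o$. There the matrix is diagonally similar to a real symmetric one, so $t^2-\omega\mu t-\beta=0$ for a real $\mu$. As $\beta\ge0$, $t$ is real, contrary to i).

Choose $\sigma$ strictly between $\beta$ and the spectral radius of $\mathcal L$, different from the modulus of every eigenvalue. Let $\mathcal L_\eta$ be the linear SOR matrix with $p$ included, so that $\mathcal L_0=\mathcal L\oplus\beta$. For small $\eta$ it has no eigenvalue of modulus $\sigma$ and none in $[\sigma,\infty)$. Its eigenvectors with $|\lambda|>\sigma$ have $z_p\ne0$, since $z_p=0$ would give $z_o=0$ by row $p$, contrary to iii).

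The projected sweep sends each feasible $z$ to $\mathcal L_0z+O(\eta\|z\|)$. Split $z=z_>+z_<$ according to the eigenvalues of $\mathcal L_0$ outside and inside the circle of radius $\sigma$. Choose norms in which $\mathcal L_0/\sigma$ strictly expands the first part and strictly contracts the second. For small $\eta$, the sweep preserves the inequality $|z_<|\le|z_>|$, and on such points it multiplies $|z_>|$ by at least $\sigma$. Starting with $z_<=0$ and $z_>\ne0$, which implies $z_p=0$, we obtain a run with $\inf_k\sigma^{-k}\|z^k\|>0$.

Suppose $z_p^k>0$ for all large $k$. The run then eventually follows $\mathcal L_\eta$ and has a nonzero component in a generalized eigenspace with $|\lambda|>\sigma$. No eigenvector there has $z_p=0$, so the rational function $\sum_kz_p^kw^k$ has a pole at $1/\lambda$. Its coefficients are nonnegative, so by Pringsheim's theorem its radius of convergence is also a pole. Hence $\mathcal L_\eta$ has an eigenvalue in $(\sigma,\infty)$, a contradiction.

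If instead $z_p^k=0$ for all large $k$, the run eventually follows $\mathcal L$ with $z_o^k\le0$. The same argument applied to $-z_o^k$ contradicts i). Thus the run does not settle. ∎

## 6. UNDECIDABILITY OF IDENTIFICATION

We first encode a counter machine by a matrix whose transpose erases the previous configuration.

**PROPOSITION 3.** There are a rational $d\times d$ matrix $\Lambda$, an integer $\kappa\ge d$, an index $\star\ne1$, and computable rational vectors $Y^0(a)\ge0$ for $a\in\mathbb N$, with the following properties. Put $Y^{j+1}=(\Lambda Y^j)_+$. There is $\tau=\tau(a)\in\{3,6,9,\dots\}\cup\{\infty\}$, whose finiteness is undecidable, such that:

a) For $j\le\tau$ we have $Y_1^j=1$ and $\mathbf 1^\top Y^j\le\kappa$.

b) For $j<\tau$ we have $Y_\star^j=0$, and $(\Lambda^\top Y^{j+1})_i\le-Y_i^j/8$ for all $i\ne1$.

c) If $\tau<\infty$, then $Y_\star^\tau=1$ and $\Lambda Y^\tau\le-\mathbf 1$.

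**PROOF.** There is a two-counter machine for which halting from the counter values $(a,0)$ is undecidable [17]. Inserting idle steps makes its halting time $\tau$ a positive multiple of 3.

Give each control state a triple $f=(f_0,f_1,f_2)$. It equals $(1,2^{-a_1},2^{-a_2})$ for the current state, where $a_1,a_2$ are the counters, and zero for the other states. For $i=1,2$, the triple $(f-2(f_0-f_i)\mathbf 1)_+$ equals $f$ if counter $i$ is zero, and equals zero otherwise.

Let $\zeta\in[0,1]^{d_0}$ list all triples and all these tested triples. The next triples are linear in $\zeta$: the two branches of a test are a tested triple and its difference from $f$, and a counter operation halves or doubles an entry. Hence $\zeta^{j+1}=(N\zeta^j)_+$ for $j<\tau$, with $N$ rational. Let $\star$ denote the first entry of the triple of the halting state.

Put $\kappa_0=4(d_0+\sum_{i,l}|N_{il}|)$ and
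$$\Lambda_0(p,\zeta,e)=(p,\ N\zeta,\ \kappa_0p-\mathbf 1^\top\zeta-e/4),\qquad Y^0=(1,\zeta^0,\kappa_0).$$
By induction $e^j\in[\kappa_0/2,\kappa_0]$ for $j\le\tau$. The last two blocks of $\Lambda_0^\top Y^{j+1}$ are
$$N^\top\zeta^{j+1}-e^{j+1}\mathbf 1\le-\mathbf 1,\qquad -e^{j+1}/4\le-e^j/8.$$
This gives a) and b). Obtain $\Lambda$ by subtracting $2\kappa_0$ from each entry in column $\star$ of $\Lambda_0$. This preserves a) and b) and gives c). ∎

**THEOREM 4.** For every rational $\omega\in(0,2)$ there is a rational positive definite matrix $M$ for which the following hold, with $K=\mathbb R_+^\nu$ and $z^0=0$.

a) No algorithm decides, given a rational $q$, whether the run settles.

b) No computable function of $q$ bounds the time of the last change in the runs that settle.

c) If $\omega=1$, no algorithm decides whether the run reaches the solution in finitely many sweeps.

If $\omega>1$, $M$ can be chosen consistently ordered.

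**PROOF.** In Steps 1–3 we take $q=0$ and a starting point computed from $a$. Step 4 moves the input into $q$. Throughout, $\rho>0$ is a small rational number independent of $a$, and $J$ is completed by symmetry.

*Step 1: $\omega>1$.* Take four layers $X_0,\dots,X_3$ of $d$ variables each, indexed modulo 4 and ordered $X_0,X_2,X_1,X_3$. Let the block of $J$ with rows $X_t$ and columns $X_{t-1}$ be $(\rho/\omega)\Lambda$. Then $M$ is consistently ordered, and positive definite for small $\rho$.

Half-sweep $t$ updates $X_t$ and $X_{t+2}$. We claim that it leaves $X_t=\rho^tY^t$ and $X_{t+2}=0$, and we start from the point this describes for $t=0,1$. At half-sweep $t\ge2$ the arguments for the two layers are
$$\rho^t\Lambda Y^{t-1}\qquad\text{and}\qquad\rho^{t-2}\big(\beta Y^{t-2}+\rho^2\Lambda^\top Y^{t-1}\big).$$
The second is nonpositive. For $t-1\le\tau$ this follows from Proposition 3b) when $i\ne1$, and from $\beta<0$ and the smallness of $\rho$ when $i=1$. For later $t$ we have $Y^{t-1}=0$. This proves the claim.

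If $\tau<\infty$ the run reaches zero. Otherwise the first variable of $X_0$ changes status at every sweep.

*Step 2: $\omega\le1$.* We replace each coordinate by a *group* of $l$ consecutive variables, with $M_{ii'}=1/2$ for distinct members. Put $\theta=1-\omega/2$ and $\chi=2(1-\theta^l)\in[\omega,2]$. Let $Z$ be the vector of group sums. Between members of distinct groups $\alpha,\alpha'$ put $J_{ii'}=G_{\alpha\alpha'}/\chi$, where $G$ is symmetric with zero diagonal. We call $(GZ)_\alpha$ the input of group $\alpha$.

A zero group with input $s$ receives the values $z_i=\omega\theta^{i-1}s_+/\chi$, $i=1,\dots,l$, whose sum is $s_+$. If its input at the next visit is $s'$, the argument for its $i$th member is at most
$$\beta z_i-\frac\omega2\sum_{j>i}z_j+\frac{\omega s'}\chi=\frac\omega\chi\big((\beta\theta^{i-1}-\theta^i+\theta^l)s_++s'\big)\le\frac\omega\chi(\theta^ls_++s').\tag{17}$$
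If $\omega<1$ we choose $l$, after $\rho$, so that $\theta^l\le\rho^4/8$. Then an input $s'\le-\rho^4s_+/8$ erases the group. If $\omega=1$ we take $l=1$, and any input $s'\le0$ erases it.

Take six layers $X_0,\dots,X_5$ of $d$ groups each, indexed modulo 6 and ordered $X_0,X_3,X_1,X_4,X_2,X_5$. Let $e_1$ be the first coordinate vector and $P=e_1e_1^\top$. Up to transposition, the nonzero blocks of $G$ are
$$G_{t,t-2}=\rho^2\Lambda+\rho^3P,\qquad G_{t,t-1}=-\rho^2P.$$
Since $z^\top Mz=\frac12\|z\|^2+\frac12\|Z\|^2-Z^\top GZ/\chi$, the matrix $M$ is positive definite for small $\rho$, whatever $l$ is.

Stage $t$ updates $X_t$ and $X_{t+3}$, so a sweep has three stages. We claim that stage $t\le2\tau+2$ leaves the group sums
$$X_t=\rho^tY^{\lfloor t/2\rfloor},\qquad X_{t+3}=0.\tag{18}$$
Start from the point this describes for $t=0,1,2$, with the distribution within groups found above. At stage $t\ge3$ only $X_{t-1}$ and $X_{t-2}$ provide input. In the input of the zero layer $X_t$ the two terms containing $P$ cancel, leaving $\rho^t\Lambda Y^{\lfloor t/2\rfloor-1}$.

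The layer $X_{t+3}=X_{t-3}$ holds $\rho^{t-3}Y^j$, where $j=\lfloor(t-3)/2\rfloor<\tau$. Its input is
$$\rho^{t+1}(\Lambda^\top+\rho P)Y^{j+1}-\rho^te_1\le-\rho^{t+1}Y^j/8,$$
by Proposition 3 and the smallness of $\rho$. It is therefore erased, which proves (18).

If $\tau=\infty$, the first variable of $X_0$ again changes status at every sweep. If $\tau<\infty$ and $\omega=1$, all inputs at stages $2\tau+3$ and $2\tau+4$ are nonpositive by Proposition 3c), and the run reaches zero.

*Step 3: halting when $\omega<1$.* Let $g$ be the first member of group $\star$ in $X_0$. Add a last variable $h$, with $J_{hg}=1/8$ and $J_{hi}=-\vartheta$ for all other $i\neq h$, where $\vartheta=\omega/(64\kappa)$. This adds to $z^\top Mz$ the quantity
$$h^2-2h\big((\tfrac18+\vartheta)g-\vartheta\mathbf 1^\top Z\big)\ge\tfrac12h^2-\tfrac14g^2-\tfrac14\|Z\|^2,$$
so $M$ remains positive definite for small $\rho$. Before stage $2\tau$ we have $g=0$. Hence $h$, started at zero, stays zero, and (18) is unaffected.

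Suppose $\tau<\infty$. Since $2\tau$ is divisible by 6, stage $2\tau$ fills $X_0$. Divide the run by $\rho^{2\tau}$. Just before $h$ is next updated, $g=\omega/\chi\in[\omega/2,1]$ and the sum of all variables is at most $2\kappa$. The update gives $\omega^2/32\le h\le1$.

In the following sweep $g$ stays bounded. By (17), every variable other than $g,h$ has argument at most $C\rho^2-\omega\vartheta h$, where $C$ depends only on $\Lambda,\kappa,\omega$. For small $\rho$ all these variables become zero.

The sweep ends with $h\leftarrow\beta h+\omega g/8$, after which $h>0$ and $g\le8h/\omega$. In the next sweep $g$ takes a value in $(0,9h/\omega]$, and every variable other than $g,h$ has argument at most $(C\rho^2-\omega\vartheta)h<0$. This situation reproduces itself, so the working set is eventually $\{g,h\}$.

*Step 4: starting at zero.* Let $z^\circ$ be the starting point used above and $f=z^\circ/\omega-Lz^\circ$. For each variable $i$ and each sign $\pm$ add two variables $w,w'$, with
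$$J_{wi}=\pm\delta,\qquad J_{ww'}=-\delta,\qquad q_w=-\frac{\eta(\pm f_i)_+}{\omega\delta},\qquad q_{w'}=-1,\qquad q_i=0.$$
Order all the $w$ first, then all the $w'$, then the old variables. A small fixed rational $\delta>0$ preserves positive definiteness. No cycle is created, so a consistent ordering is preserved too.

For small $\eta>0$, the first sweep from zero gives $w=\eta(\pm f_i)_+/\delta$ and $w'=\omega+O(\eta)$, and it gives the old variables the values $\eta z^\circ$.

We show by induction that every later sweep sets all $w$ to zero. While this holds, the old variables follow the earlier run multiplied by $\eta$, and remain $O(\eta)$ because their objective does not increase. Each $w'-1$ is multiplied by $\beta$ at every sweep, so $w'\ge(1-|\beta|)/2$. The next argument for $w$ is thus $-\omega\delta w'+O(\eta)<0$. A suitable rational $\eta$ can be computed from $z^\circ$.

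We have computed from $a$ a vector $q$ whose run settles exactly when $\tau(a)<\infty$. This proves a). When $\tau=\infty$ the working set changes at every sweep, so a computable bound as in b) would decide whether $\tau$ is finite. For $\omega=1$ each $w'$ equals 1 after two sweeps, so the run is finite exactly when $\tau<\infty$. This proves c). ∎

## 7. CONSEQUENCES FOR THE LEAST 2-NORM SOLUTION OF A LINEAR PROGRAM

The matrix of (3) is consistently ordered exactly when the rows of $A$ are mutually orthogonal. Indeed, two nonorthogonal rows and a column they share form a triangle. A sparse reformulation removes this obstacle for every $A$.

Write the constraints of (1), including $x\ge0$, as $\tilde Ax\le\tilde b$. For each nonzero $\tilde A_{ij}$ introduce three copies $x_{ij},x'_{ij},x''_{ij}$ of $x_j$. Impose, in this order:

i) $\sum_j\tilde A_{ij}x_{ij}\le\tilde b_i$ for all $i$, and $x''_{ij}=x'_{lj}$ whenever $\tilde A_{ij},\tilde A_{lj}$ are consecutive nonzeros of column $j$;

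ii) $x'_{ij}-x''_{ij}=0$ and $x'_{ij}+x''_{ij}-2x_{ij}=0$.

Replace each term $\frac\varepsilon2x_j^2-c_jx_j$ of (2) by its average over the copies of $x_j$. The resulting problem is equivalent to (2). We call SOR on its dual the *split SOR algorithm*. The multipliers of the equations are free, so its working sets are sets of rows of $\tilde A$. If the primal vector is maintained, the cost of a sweep is proportional to the number of nonzeros of $\tilde A$.

**THEOREM 5.** Let $0<\omega\le1$.

a) The working set of the split SOR algorithm changes at most $N(A,\omega)$ times, for all $b$, $c$, fixed $\varepsilon>0$ and starting points.

b) If (1) is solvable, there is $\bar\varepsilon>0$ such that, for every $\varepsilon\in(0,\bar\varepsilon]$ and every starting point, the final working set $W$ gives $\bar x=\tilde A_W^+\tilde b_W$. This is read as zero if $W$ is empty.

Neither linear independence nor strict complementarity is required.

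**PROOF.** a) After the dual objective is multiplied by $\varepsilon$, its matrix is the Gram matrix of the constraint rows for a diagonal inner product. This inner product depends only on $A$ and gives equal weights to the copies of each variable. The rows in i) have disjoint supports, and those in ii) are mutually orthogonal. The matrix is therefore consistently ordered, and Theorem 2 applies.

b) For small $\varepsilon$, $\bar x$ solves (2) and the run converges to a dual solution. The updates in $W$ are eventually unclipped, so the corresponding partial derivatives vanish at the limit. This says that $\tilde A_W\bar x=\tilde b_W$.

Summing the stationarity conditions over the copies of each variable eliminates the multipliers of the equations. It follows that $\varepsilon\bar x-c$ lies in the row space of $\tilde A_W$. If $\Pi_W$ is the orthogonal projection onto $\ker\tilde A_W$, then $\varepsilon\Pi_W\bar x=\Pi_Wc$. When $\varepsilon\|\bar x\|$ is smaller than each of the finitely many nonzero numbers $\|\Pi_Ic\|$, both sides vanish. Hence $\bar x=\tilde A_W^+\tilde b_W$. ∎

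Without the reformulation, the situation is that of Theorem 4.

**THEOREM 6.** Fix rational numbers $\omega\in(0,2)$ and $\varepsilon>0$. There is a rational matrix $A$ such that no algorithm decides, given rational $b$ and $c$, whether the LPSOR Algorithm started at $(u,v)=0$ settles. This remains true under the promise that:

a) (1) is solvable and $\bar x$ solves (2);

b) the gradients of the constraints active at $\bar x$ are linearly independent.

For $\omega=1$, finite termination of the iteration is undecidable under the same promise.

**PROOF.** Take $M$ from Theorem 4. A rational triangular factorization, with each pivot written as a sum of rational squares, gives $M=2A_0A_0^\top$ with $A_0$ rational. Put
$$A=\begin{pmatrix}A_0&-A_0\\\mathbf 1^\top&\mathbf 1^\top\end{pmatrix},\qquad\text{so that}\qquad AA^\top=\begin{pmatrix}M&0\\0&n\end{pmatrix}.$$
Given $q$, compute the rational solution $\bar z$ of (4). For a rational $t>0$ put
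$$\bar u=(\bar z,1),\qquad x^*=t\mathbf 1,\qquad c=\varepsilon x^*+A^\top\bar u,\qquad b=Ax^*+\varepsilon^{-1}(M\bar z+q,\ 0).$$
Then $x^*$ solves (2), with multipliers $(\bar u,0)$. Since $c=A^\top(\bar z,1+\varepsilon t)$, it also solves (1). Hence $x^*=\bar x$. The matrix $A$ has full row rank and $\bar x>0$, so both promises hold.

At $u=(z,u_0)$ and $v=0$, the gradient of (3) with respect to $u$ is $(Mz+q,\ n(u_0-1))$. While $v=0$, therefore, $z$ follows the run of Theorem 4 and $u_0^k=1-\beta^k$. These sequences have a computable bound independent of $t$.

The gradient with respect to $v$ is $\varepsilon t\mathbf 1-A^\top(u-\bar u)$. We can compute $t$ so large that it is always positive, and then $v$ remains zero. For $k\ge1$ we have $u_0^k>0$, with $u_0^k=1$ if $\omega=1$. The assertions follow from Theorem 4. ∎

**REMARK 2.** The bounds in Theorems 2 and 5 count changes of the working set. They do not bound the number of sweeps, and their constants are obtained by compactness. We have not determined whether they can be made to depend on the dimension alone. For $\omega\le1$, Theorem 3 leaves open the graphs whose only inconsistently ordered components are cycles. Finally, $\varepsilon$ is fixed throughout, so the decreasing sequences of perturbations used in [3] are not covered.
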